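# LOSS AND RECOVERY OF LINEAR STABILITY ALONG THE HIGHER BRANCHES OF THE HEAVY ROTATING STRING

Claude

*Autonomous unpublished manuscript*

## TABLE OF CONTENTS

Introduction
I. The Linearized Problem
II. Reduction to a Lattice Problem at High Speeds
III. Instability and Restabilization
References

## Introduction

A uniform, flexible, inextensible string of unit length hangs from a fixed point under unit gravity. Its steady rotations with angular velocity $\omega$ correspond to the solutions of the nonlinear eigenvalue problem

$$-y''=\omega^2y\,(y^2+s^2)^{-1/2},\qquad y(0)=y'(1)=0.\tag{I1}$$

Let $j_n$ be the $n$-th positive zero of the Bessel function $J_0$, and let $\omega_n=j_n/2$. Kolodner [1955] proved that for each $\omega>\omega_n$ there is, up to sign, exactly one nontrivial solution with $n-1$ interior zeros. We call it the *$n$-th mode*. Stuart [1975] recovered these branches by bifurcation theory, and Wu [1972] described the boundary layers which form at high speed.

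Rauch [1971] used (I1) to test an algorithm for computing entire branches of eigenvectors. To obtain a physically meaningful solution, he started it from a constrained maximum of a discrete form of $\int(y^2+s^2)^{1/2}$. In the continuous problem the global maximizer is always the first mode, as one sees on replacing $y$ by $\int_0^s|y'|$. This raises the question whether the other branches are physically meaningful too, that is, whether they are dynamically stable.

Toland [1979] studied stability in the sense of local minimization of the potential energy. That criterion cannot settle the question, since Coriolis forces may stabilize a saddle point. Caughey [1958] found stable higher modes in an approximate theory of forced whirling. Lemon and Fraser [2001] studied a cable with air drag, and Pham and Pham [2018] computed spectra of a lumped-mass chain for $\omega^2\le40$. The closest finite dimensional analog is the double spherical pendulum, treated by Marsden and Scheurle [1993]. We know of no earlier proof of dynamical stability or instability for a higher mode of (I1).

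We consider the undamped motion, linearized about a mode, under all three-dimensional perturbations of finite energy. The mode is *stable* if every perturbation stays bounded apart from a drift in the angle of rotation. It is *unstable* if some perturbation grows exponentially. The first mode is always stable (Lemma 1.2.2).

**Main Theorem.** *Let $n\ge2$. In the linear sense just described:*

*(a) The $n$-th mode is stable for all $\omega>\omega_n$ sufficiently close to $\omega_n$.*

*(b) It is unstable on an open interval of speeds lying between $60(2n-1)$ and $1100(2n-1)$. For $n=2$ there is an unstable speed between $180$ and $181$.*

*(c) It is stable for all sufficiently large $\omega$.*

*(d) If $\Omega_n$ is the supremum of the speeds at which it fails to be stable, then*

$$\lim_{n\to\infty}\frac{\log\Omega_n}{n^2}=\frac{18}{\pi^2}.\tag{I2}$$

*The same limit holds for the supremum of the unstable speeds.*

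Thus every higher branch starts out stable, loses stability, and finally regains it. In (a) and (c) the energy has $2(n-1)$ negative directions, so the stability is gyroscopic. The branch appears at a speed of order $n$, but its last instability occurs at a speed exponential in $n^2$. We do not determine the whole set of unstable speeds, and we make no claim about nonlinear stability or damping.

At high speed the string folds into $n$ nearly horizontal segments. Each fold acts as a spring whose transverse stiffness is of order $1/\log\omega$. As these springs soften, oscillations of positive energy slow down and collide with oscillations of negative energy. The role of the sign of the energy in such collisions is classical and goes back to Krein [1950]. The use of forces as unknowns follows the static theories of Kolodner and Toland. Our main tool is a reduction to a lattice problem on the folds, with explicit error bounds which are uniform in $n$.

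Chapter I gives a criterion for stability and proves (a). Chapter II contains the reduction. Chapter III applies it to (b), (c) and (d).

# CHAPTER I

# The Linearized Problem

## 1.1 Notation

Take $1/\omega$ as the unit of time, and the distance of the free end from the axis as the unit of length. Let $\varepsilon$ and $L$ be the gravity and the length of the string in these units. Then $\omega^2=L/\varepsilon$. With arclength $s$ measured from the free end, the $n$-th mode is given by

$$u''=-u/T,\quad T=(u^2+h^2)^{1/2},\quad h=\varepsilon s,\quad u(0)=0,\quad u'(0)=1,$$

where $L$ is the $n$-th zero of $u'$. In this notation, Kolodner [1955; Theorem 2] states that $\varepsilon\mapsto L/\varepsilon$ is a continuous, strictly decreasing map of $(0,\infty)$ onto $(\omega_n^2,\infty)$. Put

$$R=-u',\qquad S=u/T=R',\qquad G=h/T.$$

Then $T$ is the tension, $R$ is the signed distance from the axis, and $\mathbf t=(S,0,G)$ is the unit tangent in the rotating frame.

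In that frame, with time $\tau$, a small displacement $U$ satisfies

$$U_{\tau\tau}+2(0,0,1)\times U_\tau-(U_1,U_2,0)=(TU'+T_1\mathbf t)',\qquad \mathbf t\cdot U'=0.\tag{1.1.1}$$

Here $T_1$ is the change in tension, $U(L)=0$, and the force $TU'+T_1\mathbf t$ vanishes at $s=0$. We interpret (1.1.1) weakly in the space

$$\mathcal V=\Big\{U:\ U(L)=0,\ \mathbf t\cdot U'=0,\ \int T|U'|^2<\infty\Big\}.$$

Since $T\ge\varepsilon s$, this space is compactly embedded in its $L^2$-closure $\mathcal V_0$. The Coriolis and centrifugal terms are bounded perturbations of an abstract wave equation. Hence (1.1.1) generates a group on $\mathcal V\times\mathcal V_0$. It conserves the energy

$$E=\int|U_\tau|^2+T|U'|^2-|U_1|^2-|U_2|^2 .$$

The state $U^0$ with displacement $(0,R,0)$ and zero velocity is an infinitesimal rotation. It is stationary and lies in the kernel of $E$.

**Definition 1.1.1** The mode is *stable* if every solution of (1.1.1) is bounded in $\mathcal V\times\mathcal V_0$ modulo multiples of $U^0$. It is *unstable* if there is a nonzero solution $e^{i\sigma\tau}U(s)$ with $\operatorname{Im}\sigma<0$.

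Squares and dot products of complex quantities are taken without conjugation. The norm $\|\cdot\|$ of a function is its $L^2$ norm.

## 1.2 A criterion for stability

For complex $\sigma\ne0,\pm1$, write

$$p=\sigma^2,\qquad\lambda=1+p,\qquad A=\begin{pmatrix}\lambda&2\sigma&0\\2\sigma&\lambda&0\\0&0&p\end{pmatrix}.$$

For $F=(\xi,\eta,\zeta)\in H^1(0,L)^3$ with $F(0)=0$, define

$$B(F)=\int A^{-1}F'\cdot F'-\frac{\eta^2+(G\xi-S\zeta)^2}{T}.\tag{1.2.1}$$

The associated operator is Fredholm and holomorphic in $\sigma$. We call $\sigma$ a *characteristic value* if $B$ has a nonzero null vector.

**Lemma 1.2.1** *Each characteristic value gives a solution of (1.1.1) proportional to $e^{i\sigma\tau}$. If there is a nonreal one, the mode is unstable. If $\sigma$ and the null vector $F$ are real, the solution has energy $-\sigma\,\partial_\sigma B(F)$.*

*Proof.* Put $\mathbf x=(x,y,z)=-A^{-1}F'$. The null vector equation says that $\mathbf x(L)=0$ and $T\mathbf x'=F-(F\cdot\mathbf t)\mathbf t$. Substitution shows that $e^{i\sigma\tau}(x,-iy,z)$ solves (1.1.1). Characteristic values occur in conjugate pairs, which gives the second assertion. In the real case $\int T|\mathbf x'|^2=\int F\cdot\mathbf x'=\int A\mathbf x\cdot\mathbf x$. Therefore

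$$E=\int2p|\mathbf x|^2+4\sigma xy=\sigma\int(\partial_\sigma A)\mathbf x\cdot\mathbf x=-\sigma\,\partial_\sigma B(F).\qquad\blacksquare$$

**Lemma 1.2.2** *Suppose that there are $n-1$ distinct positive characteristic values, each with a real null vector for which $\partial_\sigma B(F)>0$. Then the $n$-th mode is stable. In particular, the first mode is always stable.*

*Proof.* The function $R$ solves $-(TR')'=R$ and has $n-1$ interior zeros. So $1$ is the $n$-th eigenvalue of this Sturm–Liouville problem, and the form $\int Ty'^2-y^2$ has $n-1$ negative directions and one null direction.

A displacement $(x,0,z)\in\mathcal V$ is determined by $x$, and $T(x'^2+z'^2)=Tx'^2/G^2$. Since $G<1$ almost everywhere, these displacements contribute at most $n-1$ nonpositive directions. Hence a subspace on which $E\le0$ has dimension at most $2n-1$.

The real and imaginary parts of the given solutions span $n-1$ invariant planes on which $E$ is negative definite. The planes are $E$-orthogonal, because $E$ is conserved and the frequencies differ. Their $E$-orthogonal complement is invariant and contains $U^0$. By the dimension bound, $E$ is positive definite on this complement modulo $U^0$. It is then coercive there, being a compact perturbation of a coercive form. Conservation of $E$ completes the proof. ∎

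We shall use two standard facts.

*Elimination.* Suppose that $B$ is invertible on a hyperplane defined by a real linear functional. Its Schur complement is then a scalar holomorphic function, real on the real axis. Its zeros are the characteristic values, and its derivative at a zero is $\partial_\sigma B(F)$ for the normalized null vector. This quantity is unchanged by a real change of variables depending analytically on $\sigma$.

*Rouché's theorem for operators* (Gohberg and Sigal [1971]). Consider a norm-continuous homotopy of holomorphic Fredholm operator functions on a closed disc, all invertible on the boundary. Then the total multiplicity of the characteristic values in the disc is constant.

After rescaling to $[0,1]$, the form $B$ depends continuously on $\varepsilon$. An isolated nonreal characteristic value therefore persists on an open interval of speeds.

## 1.3 Stability near the bifurcation points

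**Theorem 1.3.1** *The $n$-th mode is stable for all sufficiently large $\varepsilon$.*

*Proof.* Put $s=Lt$ and $f_\pm=(\xi\pm\eta)/\sqrt2$. Since $|u|\le s$, we have $T/h\to1$ and $S\to0$ uniformly as $\varepsilon\to\infty$. Thus $LB$ converges in norm, locally uniformly in $\sigma$, to

$$\int_0^1\frac{f_+'^2}{(1+\sigma)^2}+\frac{f_-'^2}{(1-\sigma)^2}+\frac{\zeta'^2}{\sigma^2}-\omega_n^2\frac{f_+^2+f_-^2}{t}\,dt.$$

The characteristic values of this form in $(0,1)$ come from $f_-$, namely $1-j_i/j_n$ with $i<n$, and from $f_+$, namely $j_l/j_n-1$ with $l>n$. At the former, the $\sigma$-derivative of the form is positive.

The two families are disjoint. Indeed, by Sturm's comparison theorem the gaps $j_{k+1}-j_k$ increase strictly to $\pi$. Hence $j_k-(k-\frac14)\pi$ decreases, from a value below $0.05$ to its limit $0$. An equality $j_i+j_l=2j_n$ would force $i+l=2n$, contrary to strict convexity.

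The $n-1$ values $1-j_i/j_n$ are therefore simple. By elimination they persist as real characteristic values with positive derivative, and Lemma 1.2.2 applies. ∎

This proves part (a).

# CHAPTER II

# Reduction to a Lattice Problem at High Speeds

## 2.1 The shape of the string

From now on $n\ge2$, $N=2n-1$, and

$$H:=2.11(n-1)\varepsilon\le2\cdot10^{-4}.$$

Extend $u,h,T$ and all forces evenly about $s=L$. This merely doubles $B$. Integrals are now over $(0,2L)$, and $h=\varepsilon s^*$ with $s^*=\min(s,2L-s)$.

The zeros $0=s_0<s_1<\dots<s_N=2L$ of $u$ are the *nodes*. They divide the interval into $N$ *pieces*. We write $R_j=R(s_j)$. On a piece, $\ell$ is its length, $d$ is the distance to the nearer end, and $T_0=d(\ell-d)/2$. Finally,

$$\psi=1-|S|,\qquad w=G^2/T,\qquad v=SG/T .$$

**Lemma 2.1.1** *We have $h\le1.5H$, $\ 0\le1-R^2\le2T$, and $1-H\le|R_j|\le1$. On each piece,*

$$2-2H\le\ell\le2+2.2H,\qquad(1-2.3H)T_0\le|u|\le T_0,\qquad d\le2.05|u|,\qquad wd^2\le0.44H,$$

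*and both $\frac32\int R^2$ and $6\ell^{-2}\int R^2$ lie within $3.4H$ of $1$. Each of the following functions has a majorant, depending only on $d$, whose integral over a piece is at most the number shown.*

| $\psi$ | $\psi^2$ | $(\psi d/u)^2$ | $G^2$ | $(vd)^2$ | $G$ | $hG$ |
|---|---|---|---|---|---|---|
| $2.2H$ | $0.92H$ | $1.04H$ | $4.4H$ | $2.1H$ | $0.41\sqrt H$ | $0.009H$ |

*Proof.* For the unreflected solution, $(R^2/2+T)'=\varepsilon G$. Hence $\frac12\le R^2/2+T\le\frac12+h$. This gives $0\le1-R^2\le2T$, and $R^2\ge1-2h$ at the zeros of $u$.

On $[0,3n]$ we have $h\le3H$. Between its zeros $|u|$ is concave, and $|u''|\le1$. So $|u|\ge0.999x-x^2/2$ at distance $x$ from an adjacent zero. If one of the first $n$ gaps between zeros had length at least $3$, concavity would give $|u|\ge0.04$, and hence $|S|\ge0.99$, for $0.1\le x\le2.8$. This is impossible because $R'=S$ and $|R|\le1$. Thus $L\le3n$ and $d\le3$, and

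$$|u|\ge0.94d\quad(d\le0.1),\qquad|u|\ge0.49\min(d,1)\quad(d>0.1).\tag{2.1.1}$$

Both $\psi$ and $G$ increase with $h/|u|$. For $d\le0.1$ use $\int_0^\infty(1-x/\sqrt{1+x^2})\,dx=1$, and elsewhere use $\psi\le h^2/2u^2$. This gives $\int\psi\le6.5H$ on each piece. Since

$$\ell=|R_{j-1}|+|R_j|+\int\psi,\tag{2.1.2}$$

we get $\ell\le2.002$. Consequently $h\le0.95H$ at the nodes, $h\le H$ where $d\le0.1$, and $h\le1.5H$ everywhere.

Inserting these improved bounds and (2.1.1) gives the table. Here one uses

$$\int_0^\infty\Big(1-\frac{x}{\sqrt{1+x^2}}\Big)^2dx=2-\frac\pi2,\qquad G^2\le2\psi,\qquad|vu|=S^2G\le\min(0.385,\,h/|u|),$$

and $\int G\le H\,(2.13\operatorname{arsinh}(0.094/H)+14.2)$. The bound for $wd^2$ follows from $wu^2=hS^2G$, and those for $\ell$ follow from (2.1.2).

The function $T_0-|u|$ is the Dirichlet Green potential of $\psi$, so it lies between $0$ and $(2T_0/\ell)\int\psi$. Finally,

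$$\tfrac1{12}\Big(\ell-\int\psi\Big)^3\le\tfrac13\big(|R_{j-1}|^3+|R_j|^3\big)=\int R^2|S|\le\int R^2=\int|uS|\le\tfrac1{12}\ell^3.\qquad\blacksquare$$

## 2.2 The basic estimate

Set

$$\gamma=\frac{2\sigma}{\lambda},\qquad q=\frac{p(3-p)}{1+p},\qquad k=\xi-\gamma\eta,$$

so that $1-q=(1-p)^2/\lambda$. Completing a square in (1.2.1) gives

$$B=\int\frac{\eta'^2}{\lambda}-\frac{\eta^2}{T}+\frac{k'^2}{1-q}-w(k+\gamma\eta)^2+2v(k+\gamma\eta)\zeta\;+\;B_v,\qquad B_v=\int\frac{\zeta'^2}{p}-\frac{S^2\zeta^2}{T}.$$

A *lattice vector* is a sequence $m_0,\dots,m_N$ with $m_0=0$ and $m_{N-j}=-m_j$. Its Euclidean norm is $|m|$. Put $(Dm)_j=m_j-m_{j-1}$ and $C=D^TD/4$. The matrix $C$ has orthonormal eigenvectors $\varphi_i$, proportional to $\sin(2\pi ij/N)$, with eigenvalues

$$c_i=\sin^2(\pi i/N),\qquad i=1,\dots,n-1.$$

We write $c=c_1$. Let $\mathbf\Lambda$ be the diagonal matrix with entries

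$$\Lambda_j=\Lambda_{N-j}=\log\frac{2}{j\varepsilon}\ge9.95,\qquad1\le j\le n-1 .$$

A *bubble* is an $H^1$ function which vanishes at all nodes. Let $e$, $\eta_0$, $\eta_1$ be the piecewise linear functions with nodal values

$$e_j=k(s_j)/R_j,\qquad\eta_0(s_j)=\eta(s_j),\qquad\eta_1(s_j)=|R_j|\,\eta(s_j),$$

and put $m_j=R_j\eta(s_j)$. Both $(e_j)$ and $(m_j)$ are lattice vectors. We decompose

$$k=Re+2ue'+\chi,\qquad\eta=\eta_0+\beta u+\rho .$$

Here $\chi$ and $\rho$ are bubbles, $\beta$ is a constant $\beta_j$ on the $j$-th piece, and $\rho$ has mean zero on each piece. Then $(m,e,\beta,\rho,\chi,\zeta)$ are coordinates for $F$.

Let $t\in[-1,1]$ be the affine coordinate on a piece. The *lattice form* is

$$\begin{aligned}B_0&=B_\eta+\frac{\int\chi'^2-2e\cdot(C-q)e}{1-q}-4\gamma\,e\cdot m-2\gamma^2m\cdot m+B_v,\\
B_\eta&=2m\cdot\big[(2+\lambda^{-1})(I-C)-\mathbf\Lambda\big]m-2\beta\cdot Dm-\frac{2p}{3\lambda}\beta\cdot\beta+\sum_{\text{pieces}}\int_{-1}^1\frac{\rho_t^2}{\lambda}-\frac{2(\rho^2+2\eta_1\rho)}{1-t^2}\,dt .\end{aligned}$$

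We measure the coordinates by

$$M=|m|,\quad X=\tfrac12|De|,\quad Y=\tfrac12|\gamma||\beta|,\quad P^2=\sum\int|\rho_t|^2dt,\quad Q=\|\chi'\|,\quad Z=\|\zeta'\|/\sqrt c .$$

Outside integrals, $|e|$ and $|\beta|$ are Euclidean norms. Note that $\sqrt c\,|e|\le X\le|e|$.

**Lemma 2.2.1** *If $|\lambda|\ge1$, then*

$$\Big|\int(k'^2-wk^2-\chi'^2)+2e\cdot Ce\Big|\le7HX^2+4HQ^2,\tag{i}$$

$$\Big|\int wk^2-2e\cdot e\Big|\le9H|e|^2+2\sqrt H|e|Q+4HQ^2,\tag{ii}$$

$$\Big|\int wk\eta-2e\cdot m\Big|\le16H|e|M+4.2HX|\beta|+\sqrt H|e|P+Q\big(1.1\sqrt HM+0.13H|\beta|+1.8HP\big),\tag{iii}$$

$$\Big|\int w\eta^2-2m\cdot m\Big|\le H\big(18M^2+9M|\beta|+0.02|\beta|^2+4P^2\big)+2.2\sqrt HMP,\tag{iv}$$

$$\Big|\int\Big(\frac{\eta'^2}\lambda-\frac{\eta^2}T\Big)-B_\eta\Big|\le22H\sum\Lambda_j|m_j|^2+5\sqrt HMP+11HP^2+H\Big|\frac p\lambda\Big|\big(2.3|\beta|^2+3.2|\beta|P\big),\tag{v}$$

$$\Big|\int vk\zeta\Big|\le\sqrt HZ(5X+4.6Q),\qquad\Big|\int v\eta\zeta\Big|\le\sqrt HZ\big(5.4M+0.65|\beta|+4.6P\big).\tag{vi}$$

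*Proof.* Unless another reason is given, each bound below follows from the Cauchy–Schwarz inequality, Lemma 2.1.1, and these elementary facts.

* If a majorant $g(d)$ has integral at most $I$ on each piece, then $\int g|f|^2\le I\sum|f(s_j)|^2$ for piecewise linear $f$.
* A bubble $b$ satisfies $\sup|b|\le0.71\|b'\|$ on each piece. By Hardy's inequality, $\|b/d\|\le2\|b'\|$, and so $\int w|b|^2\le1.76H\|b'\|^2$. Also $\|\rho'\|\le1.0002P$.
* Pointwise, $w|u|\le2\psi$, $\ w(1-R^2)\le4\psi$, $\ |vu|\le G$, and both $wu^2$ and $\psi|u|$ are at most $hG$.
* An even or odd $f\in H^1_0(0,2L)$ satisfies $|f(s)|^2\le s^*\|f'\|^2/2$.
* $N\sqrt c\le\pi$, $\ \varepsilon\le0.55H\sqrt c$, and $\varepsilon N\le1.43H$.

The cancellations come from the identities $wR=-S'-h'v$ and $vR=G'-h'S^2/T$. For $f\in H^1_0$ they give

$$\int wRf=\int Sf'-\int h'vf=2\sum\operatorname{sgn}(R_j)f(s_j)-\int\operatorname{sgn}(u)\psi f'-\int h'vf,\tag{2.2.1}$$

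$$\Big|\int vRf\Big|\le\int G\Big(|f'|+\frac{|f|}{s^*}\Big),\qquad\Big|\int vf\Big|\le\int G\Big(|f'|+3|f|+\frac{|f|}{s^*}\Big).\tag{2.2.2}$$

For the last inequality, write $vf=vR\cdot Rf+v(1-R^2)f$.

Put $r=2ue'+\chi$. We first dispose of the term $\int h'vf$ in (2.2.1). For $f=Re^2+2er$ it is at most $0.03HX^2+0.05HXQ$. For $f=e\eta_0,\ eb,\ R\eta_0^2,\ R\eta_0b$ it is at most $0.03H$ times $|e|M,\ |e|\|b'\|,\ M^2,\ M\|b'\|$, respectively. To see this, use the majorant of $vd$ for terms containing $b$ or $\chi$, and $|vu|\le G$ for terms containing $u$. For the others use (2.2.2), which applies because $h'e$ and $h'R$ are continuous at $L$.

(i) Take $f=Re^2+2er$. Then $wk^2=wRf+wr^2$, and integration by parts on each piece gives $\int k'^2=\int(\chi'^2-3R^2e'^2+Sf')$. By (2.2.1),

$$\int k'^2-wk^2=\int\chi'^2-3R^2e'^2-wr^2+h'vf.$$

Here $3\int R^2e'^2$ is within $6.8HX^2$ of $2e\cdot Ce$, and $\int w|r|^2\le0.08HX^2+3.6HQ^2$.

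(ii) For the same $f$,

$$f'=Se^2-2Ree'+4ue'^2+2e'\chi+2e\chi'.$$

Hence $\int\psi|f'|\le6.7H|e|^2+1.97\sqrt H|e|Q$. The nodal sum in (2.2.1) is within $2H|e|^2$ of $2e\cdot e$.

(iii) Apply (2.2.1) with $f=e\eta_0$, $eb$ and $R\eta_0b$, in the last case adding the term with weight $w(1-R^2)$. This gives

$$\Big|\int wRe\eta_0-2e\cdot m\Big|\le6.5H|e|M,\quad\Big|\int wReb\Big|\le0.99\sqrt H|e|\|b'\|,\quad\Big|\int w\eta_0b\Big|\le1.095\sqrt HM\|b'\|.$$

Next, $wu=hv$, and $h(1-G)$ vanishes at the nodes. So on each piece

$$\int wReu=\int(1-G)he'+(1-G-S^2G)h'e .$$

Thus $|\int wRe\,\beta u|\le4.11HX|\beta|$. The integrals of $2wue'$ against $\eta_0$, $\beta u$, $\rho$ are at most $8.9HXM$, $0.02HX|\beta|$, $0.26HXP$. Those of $w\chi$ against $\beta u$ and $\rho$ are at most $0.13HQ|\beta|$ and $1.8HQP$. Adding these gives (iii).

(iv) Apply (2.2.1) with $f=R\eta_0^2$. The errors from the nodal sum, from $\psi$, and from $w(1-R^2)$ are at most $2.01HM^2$, $6.7HM^2$ and $8.9HM^2$. Also $|\int w\eta_0\beta u|\le4.5HM|\beta|$ and $\int w|\beta u+\rho|^2\le H(0.02|\beta|^2+4P^2)$. The term $\int w\eta_0\rho$ was bounded in (iii).

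(v) We begin with the terms containing only $\eta_0$. The integral $\int\eta_0'^2$ is within $6.3HM^2$ of $2m\cdot(I-C)m$. On a piece with end values $\eta_\pm$,

$$\eta_0^2=\eta_-^2\frac{1-t}2+\eta_+^2\frac{1+t}2-(\eta_+-\eta_-)^2\frac{1-t^2}4 .$$

Since $\int(1-t^2)\,ds/4T$ is within $3.4H$ of $1$, the last terms contribute $-4m\cdot(I-C)m$ to $\int\eta_0^2/T$, with error at most $22HM^2$.

Let $x$ be the distance from an interior node $s_j$ along an adjacent piece. Then $|u|/(1-x/\ell)$ is within $3.3Hx$ of $x$. For $x\le0.1$, $h/(1-x/\ell)$ is within $1.1Hx$ of $h(s_j)$. Therefore $\int(1-x/\ell)/T$ equals

$$\operatorname{arsinh}\big(0.1/h(s_j)\big)+\log(10\ell)$$

up to a relative error $4.5H$ and a further error $\int_{x>0.1}\psi/x\le22H$. It is thus within $4.5H\Lambda_j+25H$ of $\Lambda_j$. Allowing for the factors $R_j^{-2}$, the total error so far is at most

$$\sum H(13.1\Lambda_j+79)|m_j|^2\le22H\sum\Lambda_j|m_j|^2.$$

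On the $j$-th piece, the terms containing $\beta$ are exactly

$$-2\beta_j(Dm)_j-\frac p\lambda\beta_j^2\int R^2+\frac{2p}\lambda\beta_j\int\operatorname{sgn}(u)\psi\rho .$$

These give the last term of (v).

Finally, the measures $ds/T$ and $2\,dt/(1-t^2)$ differ by at most $(\psi+3.5H)\,ds/|u|$. The resulting error in $\int\eta_0\rho/T$, including the replacement of $\eta_0$ by $\eta_1$, is at most $(2.05\sqrt H+27H)MP\le2.5\sqrt HMP$. The errors in $\int\rho^2/T$ and $\int\rho'^2$ are at most $9.5HP^2$ and $1.2HP^2$.

(vi) We have $|\zeta|^2\le s^*\|\zeta'\|^2/2$ and $c(N^2+1)\le\pi^2$. Summing over the pieces gives $\int g|\zeta|^2\le I\,(1.58Z)^2$ for a majorant $g$ as above.

In units of $\sqrt HZ$, (2.2.2) now bounds $\int vRe\zeta$ by $(0.65+2.1+0.92)X$. It bounds $\int v\eta_0\zeta$ by $(0.65+1.82+1.95+0.92)M$. In the same units, $2ue'$ contributes $1.3X$, $\beta u$ contributes $0.65|\beta|$, and a bubble $b$ contributes $4.59\|b'\|$. ∎

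Modulo compact terms, $B$ and $B_0$ differ only by positive factors in front of $\rho_t^2/\lambda$. The linear homotopy between them is therefore Fredholm.

## 2.3 Elimination in the lattice form

Expand $\rho_t$ on each piece in normalized Legendre polynomials of degrees $l\ge2$. Put

$$\mu_l=\tfrac12l(l+1),\qquad\theta_l=(\lambda^{-1}-\mu_l^{-1})^{-1}.$$

By Legendre's equation, the part of $B_0$ which is quadratic in $\rho$ is diagonal, with entries $1/\theta_l$. The integral of the $l$-th basis function against $2\eta_1/(1-t^2)$ is

$$-\mu_l^{-1}\sqrt{l+\tfrac12}\;\big(\eta_1(1)-(-1)^l\eta_1(-1)\big).$$

Let $c_{il}=c_i$ for odd $l$, and $c_{il}=1-c_i$ for even $l$. Completing squares in $e,\beta,\rho$ leaves the form $2m\cdot(\Phi-\mathbf\Lambda)m$, where $\Phi\varphi_i=\Phi_i\varphi_i$ and

$$\Phi_i=\frac{3\lambda c_i}p+(1-c_i)\Big(2+\frac1\lambda\Big)-\gamma^2-\Theta_i+\frac{\gamma^2(1-q)}{c_i-q},\qquad\Theta_i(p)=\sum_{l\ge2}\frac{(2l+1)c_{il}\theta_l}{\mu_l^2}.\tag{2.3.1}$$

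The last term of $\Phi_i$ comes from $e$. At $p=0$ the series telescopes to $\Theta_i(0)=1-2c_i/3$.

Let $a_i\in(0,1)$ solve $q(a_i)=c_i$, and put

$$b_i=\frac{c_i}{a_i}=\frac{3-a_i}{1+a_i},\qquad\kappa_i^2=\frac{12(1-a_i)(3-a_i)}{(3+a_i)(1+a_i)^2},\qquad W_i=\frac{c_i}p .$$

We omit the index $i$ in the next two displays. Since $\lambda(c-q)=(a-p)(b-p)$, partial fractions give

$$\Phi=3W+\frac{\kappa^2}{3(W-b)}+3-\Theta-\frac{a(1-a^2)}{(3+a)(W-a)}.\tag{2.3.2}$$

Let $F_i$ be the vector with $m=\varphi_i$ and $\chi=\zeta=0$, and with $e,\beta,\rho$ at their stationary values. For this vector $M=1$ and

$$X=\frac{2|W|^{1/2}|W-c|^2}{|W+c|\,|W-a|\,|W-b|},\qquad Y^2=9|W|,\qquad P^2=\sum_{l\ge2}\frac{2(2l+1)c_{il}|\theta_l|^2}{\mu_l^2}.\tag{2.3.3}$$

The sums of $2(2l+1)/\mu_l^2$ over even $l\ge2$ and over odd $l\ge3$ are $8-2\pi^2/3<1.421$ and $2\pi^2/3-6<0.58$.

**Lemma 2.3.1** *In a basis orthonormal for $\|\zeta'\|$, the form $B_v$ is diagonal with entries $1/p-1/p_i$, where $0<p_1\le p_2\le\cdots$ and*

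$$1/p_{n-1}\ge0.99\Lambda_{n-1}-3,\qquad p_n\ge1 .$$

*Proof.* The $p_i$ are the eigenvalues of $-\zeta''=pS^2\zeta/T$ with $\zeta(0)=\zeta'(L)=0$. If $S^2$ is replaced by $1$, then $u$ is the $n$-th eigenfunction, with eigenvalue $1$. Hence $p_n\ge1$. For the other bound, use the $(n-1)$-dimensional space of real functions $\eta_0$ in the minimax principle. Since $S^2/T=1/T-w$, the estimates in the preceding proof give $\int\eta_0'^2\le2.002M^2$ and $\int S^2\eta_0^2/T\ge(1.995\Lambda_{n-1}-6.004)M^2$. ∎

# CHAPTER III

# Instability and Restabilization

## 3.1 An unstable speed on every higher branch

In this section $a,b,\kappa,W,\Theta$ stand for $a_1,b_1,\kappa_1,W_1,\Theta_1$.

**Theorem 3.1.1** *For every $n\ge2$, the $n$-th mode has an isolated nonreal characteristic value when*

$$\varepsilon=\frac4n\exp(-\bar\Lambda),\qquad\bar\Lambda=3b+\tfrac94+\tfrac43\kappa .$$

*Proof.* Let $\bar B_0$ be $B_0$ with $\mathbf\Lambda$ replaced by $\bar\Lambda I$. We find a nonreal characteristic value of $\bar B_0$ and transfer it to $B$. The table gives the values of the parameters. Its last four rows define constants used below.

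| | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $a$ | $0.40693$ | $0.13725$ | $\le0.0687$ |
| $b$ | $1.84307$ | $2.51726$ | $[2.743,\,3]$ |
| $\kappa$ | $1.65423$ | $2.70268$ | $[3.057,\,3.465]$ |
| $\bar\Lambda$ | $9.9849$ | $13.4054$ | $[14.55,\,15.87]$ |
| $H\le$ | $1.95\cdot10^{-4}$ | $8.5\cdot10^{-6}$ | $4.1\cdot10^{-6}$ |
| $f_0$ | $0.74$ | $1.37$ | $1.58$ |
| $\nu$ | $1.09$ | $0.153$ | $0.173$ |
| $V_0$ | $0$ | $0.41$ | $0.91$ |
| $\delta$ | $1$ | $1/3$ | $0.15$ |

In every column $H\le2\cdot10^{-4}\delta^2$, $\ H/\nu\le1.85\cdot10^{-4}\delta$, and $22H\bar\Lambda\le0.044\delta$.

*Step 1: the contour.* Let $J$ range over the disc $|J-\frac43|\le0.6$. Define $z$, $W$ and $p$ holomorphically by

$$J=z+1/z,\quad\operatorname{Im}z>0,\qquad W=b+\kappa z/3,\qquad p=c/W .$$

We have $|z|+|z|^{-1}=\frac12(|J-2|+|J+2|)$ and $5|J-2|^2+|J+2|^2\le15.494$. Hence $|z|+|z|^{-1}\le2.156$. Also $0<\cos\arg z\le\frac12\operatorname{Re}J$. It follows that

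$$0.675\le|z|\le1.482,\qquad\operatorname{Re}z>0,\qquad\operatorname{Im}z\ge0.17 .$$

Thus $p$ is nonreal and lies in the disc with diameter $[0,a]$. From $4/\gamma^2=1/p+2+p$ and $1/q=1/(3p)+4/(9-3p)$ we get $|\gamma|^2\le4a/(1+2a)$ and $|q|\le9a/(3+4a)$. Therefore

$$|\gamma|^2\le\min(0.9,\tfrac43c),\qquad|q|\le1.06c,\qquad\tfrac14\le|1-q|\le1,\qquad1\le|\lambda|\le1.41 .\tag{3.1.1}$$

*Step 2: a zero for the lattice form.* By (2.3.2),

$$\Phi_1-\bar\Lambda=\kappa\big(J-\tfrac43\big)+\tfrac34-\Big(\Theta+\frac{a(1-a^2)}{(3+a)(W-a)}\Big).$$

Each $\theta_l$ is a real Möbius function of $p$ and lies in the disc with diameter $[\theta_l(0),\theta_l(a)]$. So $\Theta$ lies in the disc with diameter $[\Theta(0),\Theta(a)]$, where

$$\Theta(0)\ge\tfrac12,\qquad\Theta(a)\le\frac{2(1+a)}{2-a}\,\Theta(0)\le1-0.22a .$$

The other term in the parentheses lies in the disc with diameter $[0,0.18a]$. The sum therefore lies in the disc with diameter $[\frac12,1]$. By the scalar Rouché theorem, $\Phi_1-\bar\Lambda$ has a zero inside the contour. On the contour, $|\Phi_1-\bar\Lambda|\ge0.6\kappa-\frac14\ge f_0$.

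*Step 3: the error.* For $j\le n-1$ we have $\Lambda_j-\bar\Lambda=\log(n/2j)$. This is zero if $n=2$, and at most $0.406$ in modulus if $n=3$. In general it exceeds $-\log2$. For an upper bound use $|m_j|^2\le2j\,\bar m\cdot Cm$ and $j\log(n/2j)\le0.184n$. These give

$$\sum(\Lambda_j-\bar\Lambda)|m_j|^2\le0.368\,n(n-1)\,\bar m\cdot Cm\le0.909\,\bar m\cdot Cm/c .$$

All error terms involving $\mathbf\Lambda-\bar\Lambda I$, including the one in (v), are thus bounded together by $2V_0\,\bar m\cdot Cm/c$.

By Lemma 2.2.1 and (3.1.1), the other terms of $|B-\bar B_0|$ which do not involve $\zeta$ are at most $\delta$ times

$$\begin{aligned}&.048M^2+.0133X^2+.0007Y^2+.003P^2+.006Q^2\\&+.0075MX+.0035MY+.099MP+.0034XY+.033XP+.0005YP\\&+.7Q^2+(.03M+.105X+.0002Y+.001P)^2/2.8 .\end{aligned}$$

The last line bounds the terms linear in $Q$. By (vi), the terms involving $\zeta$ are at most

$$0.9\nu Z^2+2.06\cdot10^{-4}\,\delta\,(5.2M+5X+1.3Y+4.4P+4.6Q)^2 .$$

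Expand the squares. Bound each mixed product by $2xy\le(y_0/x_0)x^2+(x_0/y_0)y^2$, using the reference values $(M,X,Y,P,Q)_0=(1,\,3.2,\,4.9,\,2,\,0.2)$. The result is $|B-\bar B_0|\le\Gamma$, where

$$\Gamma=\delta\big(.22M^2+.044X^2+.0044Y^2+.072P^2\big)+0.9(Q^2+\nu Z^2)+2V_0\,\bar m\cdot Cm/c .$$

By polarization, $B-\bar B_0$ has operator norm at most $1$ for the Hilbert norm $\Gamma^{1/2}$.

*Step 4: the inverse.* We show that $\bar B_0^{-1}$ has norm less than $1$ on the contour, in the same Hilbert norm.

The variables $\chi$ and $\zeta$ are uncoupled in $\bar B_0$. Their blocks have inverses of norm at most $0.9$. For $\chi$ this follows from $|1-q|\le1$. For $\zeta$ it follows from

$$c\,|1/p-1/p_i|\ge\nu .$$

If $n\ge3$, this holds because $\operatorname{Im}W\ge\nu$. If $n=2$, it follows from Lemma 2.3.1, since $\operatorname{Re}(1/p)\ge2.457$, $\ |1/p|\le3.55$ and $1/p_1\ge6.8$.

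On the variables $(m,e,\beta,\rho)$, the block inversion formula writes $\bar B_0^{-1}$ as a sum of two operators. The first is the inverse of the diagonal block in $(e,\beta,\rho)$. The second is

$$\sum_i\frac{F_i\otimes F_i}{2(\Phi_i-\bar\Lambda)}.$$

For $i\ge2$ put $\varrho=c_i/c$. Then $\varrho\ge4\cos^2(\pi/N)>2.6$ and $\operatorname{Re}W_i=\varrho\operatorname{Re}W\ge6.5$.

Relative to $X^2$, the diagonal entries in $e$ have modulus

$$\frac{2|W_i-a_i||W_i-b_i|}{|W_i-c_i|^2}\ge\frac{2|W_i-b_i|}{|W_i|}\ge\frac13 .$$

Relative to $Y^2$ and $P^2$, the entries in $\beta$ and $\rho$ have modulus at least $\frac23$ and $\frac1{1+a}-\frac13\ge0.377$. The first operator therefore has norm at most $0.2$.

The $F_i$ are $\Gamma$-orthogonal, so the second operator has norm $\max_i\Gamma(F_i)/(2|\Phi_i-\bar\Lambda|)$. We bound it using (2.3.3). Put $x=|W-b|$.

If $n=2$, then $0.372\le x\le0.82$ and

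$$X\le\frac{2(b+x)^{1/2}(b-c+x)^2}{x(b-a+x)(b+c+x)} .$$

The right side decreases with $x$, so $X^2\le10.3$. Also $Y^2\le24$. Since $|\theta_2|\le2.65$ and $|\theta_l|\le1.84$ for $l\ge3$, we have $P^2\le3.7$. Hence $\Gamma(F_1)\le1.05$.

If $n\ge3$, then $X^2\le4(b+x)/x^2\le34$, $\ Y^2\le43$ and $P^2\le4.8$. Hence $\Gamma(F_1)\le2.26\delta+2V_0$. In every case, these bounds divided by $2f_0$ are at most $0.71$.

For $i\ge2$, (2.3.3) gives $X\le1.5$, $\ Y^2\le43\varrho$ and $P^2\le4.8$. So $\Gamma(F_i)\le\varrho(2.26\delta+2V_0)$. In (2.3.2) the second term has positive real part, $|\Theta_i|\le1.23$, and the last term has modulus at most $0.03$. Therefore

$$\operatorname{Re}(\Phi_i-\bar\Lambda)\ge3(\varrho-1)b-5.2\ge2\varrho>\varrho f_0,$$

and the bound $0.71$ holds again.

Thus $\|\bar B_0^{-1}\|\le0.91$ on the contour. The linear homotopy from $\bar B_0$ to $B$ is invertible there, and Rouché's theorem for operators completes the proof. ∎

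Since $|L/N-1|\le1.1H$, the table shows that $\omega=(L/\varepsilon)^{1/2}$ lies strictly between $60N$ and $1100N$. For $n=2$ it lies between $180$ and $181$. By the persistence noted in Section 1.2, this proves part (b).

## 3.2 Stability at high speeds

Put $\Lambda=\log(2/\varepsilon)$, so that $\Lambda_j=\Lambda-\log j$ for $j\le n-1$. We note that

$$\log\omega=\tfrac12\Lambda+O(\log n),\qquad3/a_1\sim36n^2/\pi^2\quad(n\to\infty).\tag{3.2.1}$$

In this section and the next, $\Lambda$ is large and $n=O(\sqrt\Lambda)$. We use the ordinary Euclidean and $H^1$ norms of the coordinates. Suppose that $\operatorname{Re}p\ge0$, that $|p|\le1$, and that $|1-p|^{-1}$ is polynomially bounded in $n$. Then Lemma 2.2.1 gives

$$\|B-B_0\|=O\big(\exp(-\Lambda/3)\big).\tag{3.2.2}$$

**Theorem 3.2.1** *For each $\alpha>0$ there is a $\Lambda_*$ such that, for every $n\ge2$, the $n$-th mode is stable whenever*

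$$\Lambda\ge\max\{\Lambda_*,\ 3(1+\alpha)/a_1\}.$$

*Proof.* Constants may depend on $\alpha$, but not on $n$, $i$ or $\Lambda$. Fix $i$ and put $g_i=a_i(1-a_i)^2$, which is comparable to $c_i(1-c_i)$. The formula for $c_i$ shows that $|c_l-c_i|\ge\mathrm{const}\cdot g_i/n$ for $l\ne i$.

Consider the disc

$$|p-a_i|\le\alpha'a_i(1-a_i)/n,$$

with $\alpha'>0$ small and fixed. Since $q'=(3+p)(1-p)/\lambda^2$, the quantity $|q-c_i|$ is comparable to $\alpha'g_i/n$ on its boundary. We choose $\alpha'$ so that the discs for different $i$ are disjoint, and so that on the $i$-th disc

$$|c_l-q|\ge\mathrm{const}\cdot g_i/n\quad(l\ne i),\qquad|1/p|\le\min(2,\,1+\alpha/2)/a_1 .$$

On this disc $\gamma^2(1-q)=O(g_i)$.

Restrict $B_0$ to the hyperplane $e\cdot\varphi_i=0$ and eliminate $e,\beta,\rho$. This leaves $2(\tilde\Phi-\mathbf\Lambda)$, where $\tilde\Phi$ is $\Phi$ with the last term of $\Phi_i$ omitted. By (2.3.1),

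$$\tilde\Phi-\mathbf\Lambda=3C/p-\Lambda+O(n).$$

The hypothesis on $\Lambda$ shows that this matrix has an inverse of norm $O(1/\Lambda)$. By Lemma 2.3.1, $B_v$ is invertible as well. The inverse of the whole restricted form is polynomially bounded in $n$.

By (3.2.2), $B$ is therefore invertible on the hyperplane, and its Schur complement is exponentially close to that of $B_0$. Multiplied by $(1-q)/2$, this Schur complement equals

$$q-c_i+O(g_i/\Lambda).$$

The ratio $n/\Lambda$ is as small as we please when $\Lambda_*$ is large. Rouché's theorem then gives exactly one zero in the disc, and it lies in the concentric disc of half the radius. The zero is real by symmetry. By Cauchy's estimate the derivative there has the sign of $q'$, which is positive.

We have found $n-1$ characteristic values as required by Lemma 1.2.2. ∎

This proves part (c). By (3.2.1), it also proves the upper bound in (I2).

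## 3.3 The last unstable speed

**Theorem 3.3.1** *Fix $\theta\in(0,\pi)$. For all large $n$, the $n$-th mode is unstable at some value*

$$\Lambda=(3/a_1)\big(\sin^2(\theta/2)+o(1)\big).$$

*Proof.* Identify a lattice vector with its entries $j=1,\dots,n-1$, and renormalize so that $\varphi_l(j)=2N^{-1/2}\sin(2\pi lj/N)$. Put $V=\operatorname{diag}(\log j)$ and $V_{ll'}=\varphi_l\cdot V\varphi_{l'}$. The matrix of Section 2.3 is then $\Phi+V-\Lambda$. Choose $i=i(n)$ with $2\pi i/N\to\theta$. We arrange a resonance between the indices $1$ and $i$.

*Step 1: the coupling does not vanish.* Put $\vartheta=2\pi/N$. The commutator $[C,V]$ is tridiagonal, with entries $O(1/j)$ in row $j$. We have $([C,V]\varphi_1)_j=-\frac12\vartheta N^{-1/2}\Delta_j$, where for $1<j<n-1$

$$\Delta_j=\log(1-j^{-2})\,\frac{\sin\vartheta j}{\vartheta}\cos\vartheta+\log\frac{j+1}{j-1}\,\cos\vartheta j\,\frac{\sin\vartheta}{\vartheta}.$$

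At the ends, $\Delta_1\to2\log2$ and $\Delta_{n-1}=O(1/n)$. Uniformly in $n$ we have $\Delta_j=O(1/j)$ and, for $j\le n-3$, $\Delta_{j+1}-\Delta_j=O(1/j^2)$. For fixed $j$, $\Delta_j$ tends to the second difference of $j\log j$, which equals

$$\int_0^\infty\exp(-jx)\,\frac{2\cosh x-2}{x^2}\,dx .$$

Summation by parts therefore gives

$$\sum_j\Delta_j\sin(2\pi ij/N)\longrightarrow\int_0^\infty\frac{\sin\theta}{\cosh x-\cos\theta}\,\frac{\cosh x-1}{x^2}\,dx>0 .$$

Since $(c_i-c_1)V_{1i}=\varphi_i\cdot[C,V]\varphi_1$, it follows that $n^2V_{1i}$ has a nonzero limit.

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $C$ for $c_l<c_i/2$ and $c_l\ge c_i/2$. The identity $(C-c_l)V\varphi_l=[C,V]\varphi_l$ also gives

$$|\Pi_+V\varphi_1|=O(n^{-3/2}),\qquad|\Pi_-V\varphi_i|=O(n^{-1/2}).\tag{3.3.1}$$

*Step 2: reduction to two dimensions.* Put $\Lambda^0=3c_i/a_1$, which is of order $n^2$. Let

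$$p=a_1(1-x/\Lambda^0),\qquad\Lambda=\Lambda^0+V_{ii}+y,$$

where $x$ is complex with $|x-\frac43|\le1$, and $0\le y\le10$. All estimates below are uniform in $x$ and $y$. By (2.3.1),

$$\Phi_1=\Lambda^0\Big(\frac4{3x}+o(1)\Big),\qquad\Phi_i=\Lambda^0+x+2+\tfrac23c_i+o(1),\qquad\Phi_l=\frac{3c_l}{a_1}+O(1)\quad(l\ge2).$$

Let $K$ and $K_0$ be the compressions of $\Phi+V-\Lambda$ and $\Phi-\Lambda$ to $\{\varphi_1,\varphi_i\}^\perp$. The eigenvalues of $K_0$ have modulus at least a constant times $n$. On the range of $\Pi_-$ they have modulus at least a constant times $n^2$. Since $\|V\|\le\log n$, we get $\|K^{-1}\|=O(1/n)$.

Let $\mathcal S$ be the $2\times2$ Schur complement on $\varphi_1,\varphi_i$. Then

$$\mathcal S_{11}=\Lambda^0\Big(\frac4{3x}-1+o(1)\Big),\qquad\mathcal S_{ii}=x+2+\tfrac23c_i-y+o(1),\qquad\mathcal S_{1i}=V_{1i}-V\varphi_1\cdot K^{-1}V\varphi_i .$$

Insert $K^{-1}=K_0^{-1}-K_0^{-1}VK^{-1}$ in the last expression. Splitting by $\Pi_\pm$ and using (3.3.1), we find that the first term contributes $O(n^{-5/2}\log n)$. The same splitting gives $|K_0^{-1}V\varphi_1|=O(n^{-2}\log n)$, so the second contributes $O(n^{-3}\log^3n)$. Hence $\mathcal S_{1i}=V_{1i}(1+o(1))$.

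*Step 3: resonance.* For large $n$, $\mathcal S_{11}$ has a single zero $x_*$. It is real, continuous in $y$, and tends to $\frac43$. The real number $\mathcal S_{ii}(x_*)$ is positive at $y=0$ and negative at $y=10$. Choose $y$ so that it vanishes. By Cauchy's estimate, for $x-x_*=o(1)$ we then have

$$\det\mathcal S=-\tfrac34\Lambda^0(x-x_*)^2(1+o(1))-V_{1i}^2(1+o(1)).$$

Put $r=|V_{1i}|(\frac34\Lambda^0)^{-1/2}$, which is of order $n^{-3}$. The determinant has a zero in the disc with center $x_*+\sqrt{-1}\,r$ and radius $r/2$. On the boundary of this disc its modulus is at least a constant times $n^{-4}$.

Throughout the disc, $|\operatorname{Im}(1/p)|$ is at least a constant times $n^{-3}$, which bounds $B_v^{-1}$. Thus $B_0^{-1}$ is polynomially bounded in $n$ on the boundary. By (3.2.2) and Rouché's theorem for operators, $B$ has a nonreal characteristic value. ∎

By (3.2.1), these unstable speeds satisfy $n^{-2}\log\omega\to(18/\pi^2)\sin^2(\theta/2)$. Letting $\theta\to\pi$ gives the lower bound in (I2), and completes the proof of the Main Theorem.
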